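\documentclass[12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}

\newcommand{\RA}{\ensuremath{\mathtt{RA}}}
\newcommand{\SRA}{\ensuremath{\mathtt{SRA}}}
\newcommand{\WRA}{\ensuremath{\mathtt{WRA}}}
\newcommand{\CM}{\ensuremath{\mathtt{CM}}}
\newcommand{\Cons}[2]{\ensuremath{#1\text{-}\mathtt{Cons}_{#2}}}
\newcommand{\po}{\mathrel{\mathtt{po}}}
\newcommand{\rf}{\mathrel{\mathtt{rf}}}
\newcommand{\hb}{\mathrel{\mathtt{hb}}}
\newcommand{\co}{\mathrel{\mathtt{co}}}
\newcommand{\pco}{\mathrel{\mathtt{pco}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pot}{\mathrm{Pot}}
\newcommand{\get}{\mathsf{get}}

\begin{document}
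\begin{frontmatter}
\title{Verifying the release-acquire semantics over register machines with finitely many data values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Register machines model memory implementations that move data without inspecting it. Over an infinite data domain, checking that all runs of such a machine respect the Release-Acquire (\RA) semantics or its Strong variant (\SRA) is known to be PSPACE-complete, and the Weak variant (\WRA) can be checked in polynomial time. We ask what happens when the domain is finite. A read that returns the wrong write may then be explained by another write of the same value, so a faulty machine can become correct. We show that verifying \RA{} and \SRA{} is undecidable over every finite domain with at least two values. Verifying \WRA{} is decidable over every domain: three values expose every faulty machine, and two values do not. For \RA, the number of values needed in the worst case is linear in the number of threads. The same holds for \SRA{} when the number of variables is fixed.
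\end{abstract}
\end{frontmatter}

\section{Introduction}

A consistency model is a contract between a memory implementation and the threads that use it. The Release-Acquire (\RA) semantics is the contract offered by a central fragment of C11 \cite{LGV}. Its Strong (\SRA) and Weak (\WRA) variants correspond to two standard forms of causal consistency in distributed data stores \cite{LB}. Each model gives rise to a \emph{testing} problem, which concerns one run, and a \emph{verification} problem, which concerns all runs of an implementation.

Abdulla, Anastasiadi, Atig, Exibard and Grahn \cite{AAAEG} study verification for implementations given as \emph{register machines}. These are finite automata that store, copy and return values, but never test them. They show that the problem takes polynomial time for \WRA{} and is PSPACE-complete for \RA{} and \SRA. Their definition of a machine allows any data domain. Their analysis, however, starts by giving each write a fresh value, which requires the domain to be infinite.

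Memory words have a fixed width, and finite-state models of protocols often use very few values. This changes what it means to be correct. A thread sees the value returned by a read, but not the write that produced it. If the machine returns a forbidden write while a permitted write has the same value, the contract is respected. We therefore ask two questions. How many values does it take to expose a faulty machine? And can correctness be decided when fewer values are available?

\textbf{Related Work.}
Reducing the data domain of a data-independent system goes back to Wolper \cite{Wolper}. Qadeer \cite{Qadeer} uses data independence to verify sequential consistency for any number of values, provided that writes are ordered as they occur in time. Bouajjani et al.\ \cite{BEGH} show that five values suffice for the form of causal consistency that corresponds to \WRA. They also prove undecidability for causal consistency, as Alur et al.\ \cite{AMP} did for sequential consistency. Both undecidability proofs use data-dependent implementations, which dictate the values in a run. A register machine cannot do so, because it must accept whatever the threads write.

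For testing, repeated values are known to cause hardness. The problem is polynomial when the source of each read is given \cite{Tunc}, and NP-complete otherwise, even with boundedly many threads, variables and values \cite{CKMP}.

A different line of work studies state reachability for programs. Lahav and Boker \cite{LB} prove it decidable under \WRA{} and \SRA{} using \emph{thread potentials}. Kobus Conrado and Pavlogiannis \cite{KP} prove it undecidable under \RA{} using two coupled channels that prevent readers from skipping writes. We adapt both ideas, in Sections~\ref{sec:wqo} and~\ref{sec:undec} respectively.

\textbf{Contribution:}
We determine, for every size of the data domain, which of the three verification problems are decidable. A run counts as consistent if its reads can be attributed to earlier writes of the same value in some way that the model allows. As in \cite{AAAEG}, initial values may not be read. We prove that:
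\begin{itemize}
\item Verifying \RA{} and \SRA{} is undecidable over every finite domain with at least two values, even for machines without copy operations (Section~\ref{sec:undec}).
\item Verifying \WRA{} is decidable over every domain. Exactly three values are needed to expose every faulty machine (Section~\ref{sec:wra}).
\item With $k$ threads, the number of values needed is $\Theta(k)$ for \RA. For \SRA{} it is $\Theta(k)$ if the number of variables is fixed, and $O(k^2)$ in general (Section~\ref{sec:cutoff}).
\end{itemize}
The main difficulty in the first result is that the machine has no control over values. We build a machine whose fault can be exposed only by spending all values but one on designated writes. This forces the writes that carry the simulation to be equal.

\section{Preliminaries}

We write $R^?$ and $R^+$ for the reflexive and the transitive closure of a relation $R$. For $1\le d<\infty$ let $\D_d=\{0,\dots,d-1\}$, and let $\D_\infty=\mathbb N$.

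\subsection{Register Machines}

A \emph{register machine} $\M$ \cite{AAAEG} has finite sets of threads $\Theta$, variables $\V$, registers, states and transitions, and an initial state. Each transition carries one of three operations:
\begin{itemize}
\item $(\mathsf W,\theta,x,a)$: thread $\theta$ writes a value of its choice to $x$, and the machine stores it in register $a$;
\item $(\mathsf R,\theta,x,a)$: thread $\theta$ reads $x$ and receives the content of $a$;
\item $a:=b$: the content of $b$ is silently copied to $a$.
\end{itemize}
A \emph{configuration} consists of a state and the register contents, which are initially $0$.

A \emph{path} is a finite sequence of consecutive transitions from the initial state. A \emph{run over $\D_d$} is a path together with a \emph{valuation}, which gives each write on the path a value in $\D_d$. The \emph{trace} of the run is its sequence of read and write \emph{events}. An event records its type, thread, variable and value. Events at different positions are distinct.

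The \emph{origin} of a read is the write whose value the register holds at that moment, traced back through copies. It depends only on the path. A path is \emph{well-formed} if every read has an origin and that origin is on the same variable.

\subsection{Execution Graphs}

An \emph{execution graph} (\emph{egraph}) of a trace assigns to each read a \emph{source}, which is an earlier write with the same variable and value. A trace may have many egraphs, or none. An egraph determines the following relations.
\begin{itemize}
\item $\po$ orders the events of each thread as in the trace.
\item $\rf$ leads from the source of each read to that read.
\item ${\hb}=({\po}\cup{\rf})^+$.
\item $w\pco_x w'$ holds for distinct writes $w,w'$ on $x$ if $w\hb r$ for some read $r$ with source $w'$. We let $\pco$ be the union of all $\pco_x$.
\end{itemize}
We say that an event $e$ \emph{knows} a write $w$ if $w\hb^? e$. A thread knows $w$ at a given point if one of its events up to that point does.

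For a well-formed path, taking origins as sources gives the \emph{origin graph}. It is an egraph under every valuation.

\subsection{Consistency Models}

\begin{definition}[\cite{AAAEG,LB}]
An egraph satisfies
\begin{itemize}
\item \WRA{} if there is no read $r$ with source $w$ such that $w\hb w'\hb r$ for a write $w'$ on the same variable;
\item \RA{} if ${\hb}\cup{\pco_x}$ is acyclic for every variable $x$;
\item \SRA{} if ${\hb}\cup{\pco}$ is acyclic.
\end{itemize}
\end{definition}

Thus \SRA{} implies \RA, and \RA{} implies \WRA. We let \CM{} range over the three models.

\begin{definition}
A trace satisfies \CM{} if one of its egraphs does. We write $\M\models_d\CM$ if the traces of all runs of $\M$ over $\D_d$ satisfy \CM. The problem $\Cons{\CM}{d}$ asks, given $\M$, whether $\M\models_d\CM$.
\end{definition}

If a trace satisfies \CM, then so do its prefixes, by restricting the egraph. Also, $\M\models_{d'}\CM$ implies $\M\models_d\CM$ whenever $d\le d'$. The next lemma shows that $\Cons{\CM}{\infty}$ is the problem solved in \cite{AAAEG}.

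\begin{lemma}\label{lem:origin}
If a path is not well-formed, then under some valuation in $\D_2$ its trace has no egraph. Moreover, $\M\models_\infty\CM$ iff every path of $\M$ is well-formed and has an origin graph that satisfies \CM.
\end{lemma}

\begin{proof}
If a read has no origin, give all writes the value $1$. If its origin is on another variable, give that origin the value $1$ and all other writes the value $0$. In both cases the read has no possible source. For a well-formed path, the origin graph is always an egraph, and it is the only one when all written values differ.
\end{proof}

\begin{example}\label{ex:two}
Let $\M$ perform the following operations on one variable, and stop. Thread $\theta_1$ writes $w_1$ and then $w_2$. Thread $\theta_2$ writes $w_3$. Thread $\theta_3$ makes two reads, with origins $w_2$ and $w_1$ in this order. The origin graph violates \WRA.

Over $\D_2$, two of the three writes have the same value. According to whether they are $\{w_1,w_2\}$, $\{w_1,w_3\}$ or $\{w_2,w_3\}$, give the reads the sources $(w_1,w_1)$, $(w_2,w_3)$ or $(w_3,w_1)$. Each choice satisfies \SRA. Hence $\M\models_2\SRA$, although $\M\not\models_\infty\WRA$.
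\end{example}

We will use the standard description of \RA{} and \SRA{} by orders on writes. Call a linear order on a set of writes \emph{coherent} if it extends $\hb$ on that set and every read with a source in the set takes the greatest write that it knows on its variable.

\begin{lemma}\label{lem:order}
If an egraph satisfies \RA, then the writes on each variable have a coherent order. If the set of all writes has a coherent order, then the egraph satisfies \SRA.
\end{lemma}

\begin{proof}
For the first claim, linearise ${\hb}\cup{\pco_x}$. For the second, a coherent order contains $\pco$. Since $\hb$ is acyclic, a cycle of ${\hb}\cup{\pco}$ uses a $\pco$ edge. The endpoints of its $\pco$ edges would then form a cycle in the order.
\end{proof}

\section{Algorithmic results for \WRA}\label{sec:wra}

We first state our results for all three models.

\begin{theorem}\label{thm:decide}
Let $d$ be finite.
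\begin{enumerate}
\item For $d\ge2$, $\Cons{\RA}{d}$ and $\Cons{\SRA}{d}$ are undecidable, and in fact $\Pi^0_1$-complete. This holds for machines with no copy operations, $O(d)$ threads and registers, and a number of variables independent of $d$.
\item $\Cons{\WRA}{d}$ is decidable. For $d\ge3$ it is decidable in polynomial time.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:values}
Let $\M$ have $k$ threads. Then $\M\models_d\CM$ is equivalent to $\M\models_\infty\CM$ in each of the following cases:
\begin{enumerate}
\item $\CM=\WRA$ and $d\ge 3$;
\item $\CM=\RA$ and $d\ge 2k+1$;
\item $\CM=\SRA$ and $d\ge 2k\cdot\min(k,|\V|)+1$.
\end{enumerate}
The first bound is optimal. For \RA{} and \SRA, at least $\lfloor k/2\rfloor$ values are needed in the worst case, even with one variable.
\end{theorem}

For $d=1$, all three problems reduce to graph search. A trace is then consistent iff every read is preceded by a write on its variable: take the latest such write as the source, and the trace order is coherent.

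The rest of this section proves the claims about \WRA.

\subsection{Three values suffice}

\begin{proposition}\label{prop:three}
If $\M\models_3\WRA$, then $\M\models_\infty\WRA$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:origin}, it suffices to consider a well-formed path whose origin graph $G$ violates \WRA, and to find a valuation in $\D_3$ under which every egraph violates \WRA. Let $r$ be a read on $x$ with origin $w$ such that $w\hb w'\hb r$ in $G$ for a write $w'$ on $x$.

In any egraph $H$ on these events, define the \emph{level} of an event $e$ by
\[
\lambda_H(e)=\begin{cases}
2&\text{if } w\hb w''\hb^? e \text{ for some write } w'' \text{ on } x,\\
1&\text{otherwise, if } w\hb^? e,\\
0&\text{otherwise.}
\end{cases}
\]
Let $\mu$ be the largest level among the $\po$-predecessors and the source of $e$, or $0$ if there are none. Then $w$ has level $1$. Any other write on $x$ has level $2$ if $\mu\ge1$, and level $0$ if $\mu=0$. Every remaining event has level $\mu$. In each case the level is monotone in $\mu$.

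Give each write $e$ the value $\lambda_G(e)$, and let $H$ be any egraph of the resulting trace. We show $\lambda_H\ge\lambda_G$ by induction along $\hb$ in $H$. The $\po$-predecessors of an event are the same in both graphs. If a read has origin $o$, and source $s$ in $H$, then $s$ and $o$ have the same value, so $\lambda_H(s)\ge\lambda_G(s)=\lambda_G(o)$. Monotonicity completes the induction.

Hence $\lambda_H(r)=2$. The source of $r$ in $H$ is $w$, since $w$ is the only write on $x$ with value $1$. So $H$ violates \WRA.
\end{proof}

Example~\ref{ex:two} shows that three is optimal. For $d\ge3$, the problem $\Cons{\WRA}{d}$ is therefore the same as $\Cons{\WRA}{\infty}$, which is decidable in polynomial time \cite{AAAEG}.

\subsection{Algorithmic method for two values}\label{sec:wqo}

The following method works for any finite $d$, and we need it for $d=2$. We explore the runs of $\M$, and abandon a run once its trace tolerates every continuation that one of its prefixes does. To compare traces, we use a form of the potentials of Lahav and Boker \cite{LB}.

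Call an egraph that satisfies \WRA{} a \emph{witness} for its trace. A write $w$ is \emph{stale} for a read $r$ if $w\hb w'\hb^? e\po r$ for some event $e$ and some write $w'$ on the variable of $w$. This does not depend on the source of $r$. Since $\hb$ is acyclic, an egraph is a witness iff no read has a stale source. If $w$ is stale for $r$, then so is every $\po$-earlier write on the same variable.

Let $\Lambda=\V\cup(\Theta\times\V\times\D_d)$, let $G$ be a witness, and let $\theta$ be a thread. A \emph{realisation} of a word over $\Lambda$ is a witness obtained by appending to $G$ one event of $\theta$ for each letter, as follows:
\begin{itemize}
\item for a letter $y$, a write on $y$;
\item for a letter $(\phi,y,\mathtt v)$, a read of $\mathtt v$ on $y$ whose source is a write of thread $\phi$ in $G$.
\end{itemize}
The \emph{potential} $\Pot(G,\theta)$ is the set of words that have a realisation. It is closed under subwords, because deleting appended events only shrinks $\hb$. It is also effectively regular: an automaton need only record which writes of $G$ the thread knows, and which are stale for its next read.

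\begin{lemma}\label{lem:transfer}
Let $G,G'$ be witnesses for traces $\alpha,\alpha'$ with $\Pot(G,\theta)\subseteq\Pot(G',\theta)$ for all $\theta$. If $G$ extends to a witness $H$ for $\alpha\gamma$, then $G'$ extends to a witness for $\alpha'\gamma$.
\end{lemma}

\begin{proof}
Reads of $\gamma$ whose source in $H$ lies in $\gamma$ keep that source. Let $<$ be the transitive closure of the $\po$ and $\rf$ edges inside $\gamma$. All edges point forward in the trace, so $\hb$ agrees with $<$ on $\gamma$, both in $H$ and in the graph we are building. The sources that we keep are therefore not stale.

Call the other reads of $\gamma$ \emph{old}. Label each old read by the thread, variable and value of its source in $H$, and label each write of $\gamma$ by its variable. A \emph{$\theta$-chain} is a sequence $e_1<\dots<e_j$ of labelled events such that $e\le e_1$ for some event $e$ of $\theta$ in $\gamma$.

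The word of a $\theta$-chain belongs to $\Pot(G,\theta)$. Indeed, append its events to $G$ as events of $\theta$, with their sources from $H$. Every $\hb$ pair of the resulting graph also holds in $H$, so this graph is a witness. By the assumption on potentials, every chain has a realisation over $G'$ as well.

The \emph{candidates} for an old read are the writes of $G'$ that match its label. They are linearly ordered by $\po$. We treat the old reads in trace order, and give each its first candidate that is not stale for it. We prove the following by induction.
\begin{quote}
For each old read $r$ there is a chain ending in $r$ such that every candidate that is stale for $r$ is also stale for $r$ in each realisation of the chain over $G'$.
\end{quote}
Since a realisation exists, this shows that $r$ has a candidate that is not stale, as required. It also shows that every realisation gives $r$ the source that we chose, or a $\po$-later one.

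If no candidate is stale, take the chain consisting of $r$ alone, for the thread of $r$. Otherwise let $w$ be the last stale candidate, and fix a sequence of $\po$ and $\rf$ edges witnessing $w\hb w'\hb^? e\po r$. Exactly one of these edges leads from an event $c$ of $G'$ into $\gamma$.
\begin{itemize}
\item If it is a $\po$ edge of a thread $\theta$, start with the empty sequence for $\theta$.
\item If it is an $\rf$ edge, it enters an old read $r_0$ earlier than $r$. Start with the chain of $r_0$.
\end{itemize}
Append $w'$ if it lies in $\gamma$, and then append $r$. The result is a chain. In each of its realisations over $G'$, the thread knows $c$, or has performed it, before the appended events. In the second case this holds because the source of $r_0$ is $c$ or is $\po$-after $c$. Hence $w$ is stale for $r$ in the realisation, and so are all earlier candidates.
\end{proof}

\begin{proposition}
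$\Cons{\WRA}{d}$ is decidable for every finite $d$.
\end{proposition}

\begin{proof}
Write $\alpha\sqsubseteq\alpha'$ if for every witness $G$ for $\alpha$ there is a witness $G'$ for $\alpha'$ with $\Pot(G,\theta)\subseteq\Pot(G',\theta)$ for all $\theta$. This relation is decidable. By Lemma~\ref{lem:transfer}, if $\alpha\sqsubseteq\alpha'$ and $\alpha\gamma$ satisfies \WRA, then so does $\alpha'\gamma$.

The relation is a well-quasi-order. Every subword-closed language over $\Lambda$ is a finite union of products of atoms $\{a,\varepsilon\}$ and $A^*$, where $a\in\Lambda$ and $A\subseteq\Lambda$ \cite{ACBJ}. There are finitely many atoms, and inserting atoms into a product can only enlarge it. Higman's lemma \cite{Higman}, applied to products and then to unions, shows that inclusion is a well-quasi-order on these languages. The property passes to $\Theta$-indexed tuples, and by Higman's lemma to finite sets of tuples.

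We now apply a standard finite-tree argument (compare \cite{JEM}). Unfold the tree of runs of $\M$ over $\D_d$, which is finitely branching. Do not extend a run with trace $\alpha'$ if a proper prefix of it ends in the same configuration and has a trace $\alpha\sqsubseteq\alpha'$. There are finitely many configurations, so every branch is cut, and the tree is finite by K\"onig's lemma. Test each of its traces for \WRA.

Suppose that a shortest violating run is missing from the tree. Then its trace is $\alpha'\gamma$, and it was cut at $\alpha'$ because of some $\alpha\sqsubseteq\alpha'$. Removing the loop gives a shorter run with trace $\alpha\gamma$, which satisfies \WRA. But then $\alpha'\gamma$ satisfies \WRA, a contradiction.
\end{proof}

\section{Upper and lower bounds for $\Cons{\RA}{d}$ and $\Cons{\SRA}{d}$}

We first prove undecidability for each fixed domain. We then bound the number of values needed in terms of the number of threads.

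\subsection{The undecidability result}\label{sec:undec}

We reduce from a problem about a queue whose length first grows, then stays constant, and then shrinks.

\begin{definition}
A \emph{script} over an alphabet $\Sigma$ consists of $n\ge1$ letters of the form $!\sigma$, then any number of letters of the form $(?\tau,!\sigma)$, and then $m\ge1$ letters of the form $?\tau$, where $\sigma,\tau$ range over $\Sigma$. Its \emph{sent word} $u$ lists the symbols marked $!$, and its \emph{received word} $v$ lists those marked $?$. The script is \emph{perfect} if $u=v$.
\end{definition}

Note that $|u|-|v|=n-m$.

\begin{lemma}\label{lem:script}
For some fixed $\Sigma$, the halting problem reduces to the following question: given a finite automaton $\mathcal A$ that accepts only scripts, does it accept a perfect one?
\end{lemma}

\begin{proof}
Fix a universal Turing machine, and write its configurations as words padded with blanks. Its step relation on configurations of equal length is recognised by an automaton that reads pairs of symbols. The automaton $\mathcal A$ first sends $c_0\$$, where $c_0$ is the initial configuration for the given input, with any padding. Then, any number of times, it receives $c\$$ while sending $c'\$$, where $c'$ is a successor of $c$. Finally it receives $c\$$ for a halting configuration $c$. The script is perfect iff each received configuration is the one sent before it, that is, iff the script describes a halting computation.
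\end{proof}

Fix $2\le d<\infty$ and such an automaton $\mathcal A$, in which every state can reach an accepting state. We build a machine $\M$ that violates \RA{} over $\D_d$ if $\mathcal A$ accepts a perfect script, and satisfies \SRA{} over $\D_d$ otherwise.

The idea is as follows. After processing any accepted script, the origin graph has a cycle $p_0\to q_1\to\dots\to q_{d-1}\to p_0$ in $\pco_x$. The cycle can be avoided unless the writes $q_\ell$ use up $d-1$ values on $x$, and certain \emph{guards} use up $d-1$ values on other variables. The \emph{tokens} written on such a variable then all have the same value, so a read of a token may be attributed to an older one. The last edge of the cycle depends on knowledge of $q_{d-1}$ passing through two gadgets. Older tokens interrupt the first gadget if $m>n$, and the second if $m\le n$ and $u\ne v$.

\subsubsection{The construction}

The variables are $x$, the \emph{token variables} $z_0,z_1$ and $y_\sigma$ for $\sigma\in\Sigma\cup\{\#\}$, the \emph{clocks} $s_0,s_1$, and the \emph{flags} $f,f_0,f_1$. Each flag is written once and read once. All threads named below are distinct. In describing the machine, ``reads $w$'' means ``makes a read whose origin is $w$''.

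\textbf{The initialization phase.}
\begin{itemize}
\item For $1\le\ell\le d-1$, thread $Q_\ell$ makes a write $q_\ell$ on $x$. We put $q=q_{d-1}$.
\item Thread $L_0$ makes a write $p_0$ on $x$.
\item For each token variable $y$ and $1\le\ell\le d-1$, thread $S_{y,\ell}$ makes a write $p_{y,\ell}$ on $x$, followed by a write $g_{y,\ell}$ on $y$, called a \emph{guard}.
\end{itemize}
We call $p_0$ and the writes $p_{y,\ell}$ the \emph{$p$-writes}. There are no further writes on $x$.

\textbf{Tokens, spacers and gets.}
The \emph{tokens} are the writes of a thread $P_b$ on $z_b$, for $b\in\{0,1\}$, and the writes of a thread $P$ on the variables $y_\sigma$. The \emph{spacers} on a token variable $y$ are the writes of $S_{y,1}$ on $y$. The first spacer is the guard $g_{y,1}$.

A \emph{get} on $y$ is a pair of consecutive reads by one thread. In its $t$-th get on $y$, a thread reads the $t$-th spacer on $y$ and then a token on $y$. For $t\ge2$, the $t$-th spacer is written just before the first get that needs it.

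\textbf{The length gadget.}
Threads $P_0$ and $P_1$ run $n+m$ \emph{rounds}. In round $i$, for $b=0,1$ in turn, thread $P_b$
\begin{enumerate}
\item reads the write on $s_{1-b}$ from round $i-2$, if $i\ge3$;
\item writes a token on $z_b$;
\item writes $s_b$.
\end{enumerate}
In addition, $P_0$ reads $q$ at the start of round $2$, and each $P_b$ writes $f_b$ between rounds $n$ and $n+1$.

Let $\get_b(t)$ be a get on $z_b$ that reads the token of round $n+t$. For $b\in\{0,1\}$, thread $C_b$ performs
\[
\get_b(1),\quad \bigl(\get_b(t),\ \get_{1-b}(t-1)\bigr)_{t=2,\dots,m},\quad \text{read } f_{1-b},\quad \get_{1-b}(m).
\]
Thread $C_0$ also writes $f$ right after its first get.

This gadget adapts the no-skipping mechanism of \cite{KP}. Here the spacers come from separate threads and the machine fixes their number, which allows us to use the mechanism under \SRA{} too.

\textbf{The letter gadget.}
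For $A\subseteq\Sigma$, a \emph{block} $[A]$ consists of tokens written by $P$: one on $y_\sigma$ for each $\sigma\in A$, in a fixed order, and then one on $y_\#$. We say that the block \emph{contains} the symbols of $A$. A thread $C$ \emph{receives} $\tau$ by making a get on $y_\tau$ and then a get on $y_\#$, reading both tokens from the latest block.

\textbf{The simulation phase.}
The machine follows $\mathcal A$, and handles each letter as follows.
\begin{itemize}
\item On $!\sigma$, the next round is run, and $P$ writes $[\Sigma\setminus\{\sigma\}]$ and then $[\Sigma]$.
\item On $(?\tau,!\sigma)$, thread $C$ receives $\tau$, and $P$ writes $[\Sigma\setminus\{\sigma\}]$ and then $[\Sigma]$.
\item On the first letter $?\tau$, the flags $f_0,f_1$ are written and round $n+1$ is run. Each $C_b$ performs $\get_b(1)$. Thread $C_0$ writes $f$, and $P$ reads it. Then $P$ writes $[\Sigma]$, and $C$ receives $\tau$.
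\item On the $t$-th letter $?\tau$, for $t\ge2$, round $n+t$ is run. Each $C_b$ performs $\get_b(t)$ and $\get_{1-b}(t-1)$. Then $P$ writes $[\Sigma]$, and $C$ receives $\tau$.
\end{itemize}
In an accepting state of $\mathcal A$, the machine may end this phase. Each $C_b$ then reads $f_{1-b}$ and performs $\get_{1-b}(m)$. Thread $P$ writes one more block $[\Sigma]$, and $C$ makes a \emph{final get} on $y_\#$, reading the token of that block.

Number the blocks from $1$. For $t\le|u|$, block $2t-1$ contains every symbol except $u_t$, and block $2t$ contains every symbol. Thread $P$ reads $f$ between blocks $2|u|$ and $2|u|+1$.

\textbf{The output phase.}
\begin{itemize}
\item $L_0$ reads $q_1$. For $1\le\ell\le d-2$, thread $L_\ell$ reads $q_\ell$ and then $q_{\ell+1}$.
\item For each guard $g_{y,\ell}$, thread $T_{y,\ell}$ reads $g_{y,\ell}$ and then $q$.
\item $C$ reads $p_0$.
\end{itemize}

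Every origin is either the first write of its thread on its variable, or one of the three latest such writes. So four registers for each pair of a thread and a variable suffice: one for the first write, and three used cyclically. The control is finite and no copies are needed. The machine has $O(d)$ threads and registers, and $|\Sigma|+9$ variables.

Call a path \emph{complete} if it finishes the output phase. Each complete path processes an accepted script, and each accepted script is processed by a complete path. Every path is a prefix of a complete one, so it suffices to study complete paths.

\subsubsection{A perfect script gives a violation}

\begin{lemma}\label{lem:perfect}
If the script of a complete path is perfect, then some valuation in $\D_d$ gives a trace that violates \RA.
\end{lemma}

\begin{proof}
Give all $p$-writes and tokens the value $0$. Give $q_\ell$ and $g_{y,\ell}$ the value $\ell$. Give spacers and flags the value $1$, and the clock writes of round $i$ the value $i\bmod2$. Suppose that some egraph satisfies \RA, and let $\co$ be the union of the coherent orders from Lemma~\ref{lem:order}.

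Because of their values, the two sources of a get are a spacer $e$ and a token $o$. Coherence gives:
\begin{quote}
$(*)$ Every token on this variable that the thread knows before the get is $\co$-before $e$, and $e\co o$.
\end{quote}
Since $\co$ extends $\po$, the token $o$ is $\po$-later than all those tokens. Also, successive gets of one thread on one variable take strictly $\po$-increasing spacers.

\emph{The clocks.} Successive reads of $s_{1-b}$ by $P_b$ return different values, so their sources strictly increase in $\po$. The $j$-th of these reads thus has its source in round $j$ or later. Hence, for $i\ge3$, the token of $P_b$ in round $i$ knows the token of $P_{1-b}$ in round $i-2$.

\emph{The length gadget.} There are exactly $m$ spacers on $z_b$, and both $C_0$ and $C_1$ make $m$ gets on $z_b$. So in both threads, $\get_b(t)$ takes the $t$-th spacer. Let $h_b(t)$ be the number of tokens that are $\co$-before this spacer. We show that $h_b(t)\ge t$ for both $b$, by downward induction on $t$.

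Thread $C_{1-b}$ reads $f_b$ before $\get_b(m)$, so $(*)$ gives $h_b(m)\ge n=m$. Now let $t\ge2$ and $h_b(t)\ge t$. In $\get_b(t)$, thread $C_b$ takes a token from round $t+1$ or later. It therefore knows the first $t-1$ tokens on $z_{1-b}$ before $\get_{1-b}(t-1)$. By $(*)$, we have $h_{1-b}(t-1)\ge t-1$.

In particular $h_0(1)\ge1$, so the first get of $C_0$ takes a token from round $2$ or later. That token knows $q$, since $q$ is the only write on $x$ with value $d-1$. Through the flag $f$, every token after block $2|u|$ knows $q$.

\emph{The letter gadget.} We show by induction that $C$ knows the first $2t$ blocks after its $t$-th receive. Before that receive it knows the first $2t-2$ blocks. Block $2t-1$ does not contain $v_t=u_t$. By $(*)$, the get on $y_{v_t}$ takes a token from block $2t$ or later. Then $C$ knows the first $2t-1$ blocks, so the get on $y_\#$ takes the last token of block $2t$ or of a later block.

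By $(*)$ again, the final get takes a token after block $2|u|$. So $C$ knows $q$ before its read of $x$.

\emph{The cycle.} That read returns $0$, so its source is a $p$-write $p$, and $q\co p$. If $p=p_0$, the threads $L_0,\dots,L_{d-2}$ give $p\co q_1\co\cdots\co q_{d-1}=q$. If $p=p_{y,\ell}$, consider $T_{y,\ell}$. Only $S_{y,\ell}$ writes the value $\ell$ on $y$, so $T_{y,\ell}$ knows $p$ before it reads $q$, and again $p\co q$. Both cases contradict $q\co p$.
\end{proof}

\subsubsection{Other scripts give no violation}

We must now handle every valuation. Call an egraph of a complete path \emph{admissible} if it has the following form.
\begin{itemize}
\item Reads of clocks and flags, and the first read of each get, have their origins as sources.
\item For some $\delta\in\{0,n\}$ with $m+\delta>n$, every $\get_b(t)$ takes the token of round $t+\delta$.
\item For some $\beta_1<\dots<\beta_{|v|+1}$, the $t$-th receive takes both its tokens from block $\beta_t$, and the final get takes its token from block $\beta_{|v|+1}$.
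\end{itemize}
There is no condition on reads of $x$ or on the first reads of the threads $T_{y,\ell}$. The origin graph is admissible, with $\delta=n$.

\begin{lemma}\label{lem:admissible}
An admissible egraph in which $\pco_x$ is acyclic satisfies \SRA.
\end{lemma}

\begin{proof}
We give a coherent order on all writes. List
\begin{enumerate}
\item the writes on $x$, in an order that extends $\pco_x$;
\item the guards that no get takes;
\item the writes of $P_0$ and $P_1$, in trace order;
\item the write on $f$;
\item the writes of $P$, in trace order.
\end{enumerate}
Then insert each spacer taken by a get immediately before the token taken by the same get. This is well defined, because $C_0$ and $C_1$ pair spacers with tokens in the same way.

This order extends $\hb$. Writes on $x$ have no $\hb$-predecessors. Guards and spacers know only writes of their own thread, and successive spacers are paired with increasing tokens. A write in group 3 knows only writes of groups 1 and 3. The write on $f$ knows in addition a spacer on $z_0$, which is placed before a write of group 3. The writes of $P$ know only writes of $P$ and what the write on $f$ knows.

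It remains to check the reads. Reads of $x$ take the greatest known write by the choice of order in group 1. A flag has only one write. The first read of $T_{y,\ell}$ knows only what its source knows. Thread $P_b$ learns of writes of $P_{1-b}$ only through its clock reads, so in round $i$ it knows them only up to the clock write of round $i-2$. This settles the clock reads.

For a get, it suffices to show that the spacers and tokens on its variable that the thread already knows are $\po$-earlier than those it takes. (Threads that make gets know no guard $g_{y,\ell}$ with $\ell\ge2$.) For spacers this is clear, as a thread learns of spacers on that variable only through its own gets. For tokens we distinguish three cases.
\begin{itemize}
\item The tokens taken by $C$ strictly increase in the program order of $P$.
\item Before $\get_b(t)$, thread $C_b$ knows tokens only from rounds up to $t-1+\delta$.
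\item Before $\get_{1-b}(t)$, thread $C_b$ has taken tokens of $P_{1-b}$ from rounds up to $t-1+\delta$, and tokens of $P_b$ from rounds up to $t+1+\delta$. The latter know tokens of $P_{1-b}$ only up to round $t-1+\delta$. If $t=m$, the thread has also read $f_{1-b}$, which knows tokens only up to round $n<m+\delta$.
\end{itemize}
So the order is coherent, and Lemma~\ref{lem:order} applies.
\end{proof}

Next we describe $\pco_x$ in an admissible egraph. Call the read of $x$ by $P_0$ and the first reads of $L_1,\dots,L_{d-2}$ \emph{opening}. Each $q_\ell$ is the origin of exactly one opening read. An opening read knows no write on $x$ besides its source, so it creates no $\pco_x$ edge.

Call the other reads of $x$ \emph{closing}. Each is the last event of its thread. It creates an edge to its source from each other write on $x$ that its thread knew beforehand. Let $\hat q$ be the source of the opening read of $P_0$. Before their closing reads, the threads know the following writes on $x$.
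\begin{itemize}
\item $L_0$ knows $p_0$. For $\ell\ge1$, thread $L_\ell$ knows the source of its opening read.
\item $C$ knows at most $\hat q$ and writes of the form $p_{y,1}$.
\item $T_{y,\ell}$ knows what the source of its first read knows. A guard knows only the $p$-write of its own thread. A token on $z_b$ knows at most $\hat q$. A token on $y_\sigma$ knows at most $\hat q$ and $p_{z_0,1}$.
\end{itemize}
In the origin graph, every $\pco_x$ edge thus either belongs to the cycle
\begin{equation}\label{eq:ring}
p_0\to q_1\to\dots\to q_{d-1}\to p_0
\end{equation}
or leaves some $p_{y,\ell}$. No edge enters a $p_{y,\ell}$, so there is no other simple cycle.

\begin{lemma}\label{lem:imperfect}
If the script of a complete path is not perfect, then every valuation in $\D_d$ gives a trace that satisfies \SRA.
\end{lemma}

\begin{proof}
We change some sources of the origin graph to obtain an admissible egraph with acyclic $\pco_x$, and apply Lemma~\ref{lem:admissible}.

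\textbf{Case 1:} \emph{some $q_\ell$ has the same value as another write $w$ on $x$.}
Give the opening read with origin $q_\ell$ the source $w$. Give every closing read with origin $w$ the source $q_\ell$. Both writes precede all reads in the trace. Now no thread knows $q_\ell$ before its closing read, so no edge leaves $q_\ell$. No closing read has source $w$, so no edge enters $w$. Every edge that touches neither write is an edge of the origin graph. A cycle would therefore be a cycle of the origin graph that avoids $q_\ell$, and there is none.

If Case 1 does not apply, the writes $q_\ell$ have $d-1$ distinct values, and all $p$-writes have the one remaining value. Assume this from now on.

\textbf{Case 2:} \emph{some guard $g_{y,\ell}$ has the same value as a write $w$ on $y$ that is a token or another guard.}
Give the first read of $T_{y,\ell}$ the source $w$, and give the closing read of $C$ the source $p_{y,\ell}$. Both reads come after all writes. By the list above, $w$ does not know $p_{y,\ell}$. So $C$ is the only thread that may know $p_{y,\ell}$ before a closing read, and no edge leaves $p_{y,\ell}$. All $\pco_x$ edges then respect the following order: the other $p$-writes, then $q_1,\dots,q_{d-1}$, and finally $p_{y,\ell}$.

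\textbf{Case 3:} \emph{neither of the above.}
On each token variable the guards have $d-1$ distinct values, so all tokens have the one remaining value. We change only the tokens taken by gets, so that $C$ does not know $q$ before its closing read. This removes the edge $q\to p_0$ from \eqref{eq:ring}. Any new edge leaves some $p_{y,1}$, which no edge enters. So $\pco_x$ becomes acyclic. Observe that $C$ can learn of $q$ only through the read of $f$ by $P$.

If $m>n$, choose $\delta=0$. The new sources are earlier than the origins. The first get of $C_0$ takes the token of round $1$, so the write on $f$ does not know $q$.

If $m\le n$, then $|v|\le|u|$. Put $\beta_0=0$. For $1\le t\le|v|$, let $\beta_t$ be the first block after $\beta_{t-1}$ that contains $v_t$, and put $\beta_{|v|+1}=\beta_{|v|}+1$. The origins lie in a strictly increasing sequence of blocks $[\Sigma]$. By induction, our greedy choices are no later than these blocks, so each new source precedes its read.

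Since even blocks contain every symbol, we have $\beta_t\le\beta_{t-1}+2$, and so $\beta_{|v|}\le2|v|\le2|u|$. Suppose that $\beta_{|v|}=2|u|$. Then $|v|=|u|$ and $\beta_t=2t$ for all $t\le|v|$. So block $2t-1$ never contains $v_t$, which means $v=u$. As the script is not perfect, we conclude that $\beta_{|v|+1}\le2|u|$. Thus $C$ takes only tokens that $P$ wrote before reading $f$.
\end{proof}

By Lemmas~\ref{lem:perfect} and~\ref{lem:imperfect}, each of $\M\models_d\RA$ and $\M\models_d\SRA$ holds iff $\mathcal A$ accepts no perfect script. Lemma~\ref{lem:script} gives $\Pi^0_1$-hardness. Membership holds because runs can be enumerated and each trace has finitely many egraphs. This completes the proof of Theorem~\ref{thm:decide}.

\subsection{The number of values needed}\label{sec:cutoff}

For the upper bounds, we shorten a violating cycle along program order, as in \cite{AAAEG,Qadeer}, and count the reads on which it depends.

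\begin{proposition}
Let $\M$ have $k$ threads. If $\M\not\models_\infty\RA$, then $\M\not\models_{2k+1}\RA$. If $\M\not\models_\infty\SRA$, then $\M\not\models_d\SRA$ for $d=2k\cdot\min(k,|\V|)+1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:origin}, we may consider a well-formed path whose origin graph violates the model. For distinct writes, let $w\to w'$ mean that $w\hb w'$ or $w\pco w'$. A violation of \SRA{} amounts to a $\to$-cycle, and a violation of \RA{} to a $\to$-cycle on one variable. Take a shortest cycle $w_1,\dots,w_m$ of the relevant kind, with indices modulo $m$.

Justify each edge $w_i\to w_{i+1}$ by a $({\po}\cup{\rf})$-path $\pi_i$ from $w_i$. It ends at $w_{i+1}$ or, for a $\pco$ edge, at a read with source $w_{i+1}$. Choose $\pi_i$ with as few $\rf$ edges as possible. If it meets $t_i$ threads, it then has $t_i-1$ such edges. Mark the reads at which these edges end, and the last event of $\pi_i$ if it is a read. At most $\sum_i t_i$ reads are marked.

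We claim that a thread meets at most two paths that start on the same variable. Suppose that it meets three. Let $\pi_i$ be one of the three that contains the earliest of their events in this thread. One of the other two, $\pi_j$, has $j+1\ne i$. Follow $\pi_i$ to that event, continue along $\po^?$ to $\pi_j$, and follow $\pi_j$ to its end. Since $w_i$ and $w_j$ are on the same variable, this shows $w_i\to w_{j+1}$. As $j+1\notin\{i,i+1\}$, we obtain a shorter cycle, a contradiction.

Hence $\sum_i t_i\le2k$ for \RA, and $\sum_i t_i\le2k|\V|$ for \SRA. Moreover, a thread contains at most two of the writes $w_i$. Otherwise the first of three would have edges to both others, and one of these edges would shorten the cycle. So $m\le2k$, and $\sum_i t_i\le2k^2$.

Give the origins of the marked reads distinct nonzero values, and give all other writes the value $0$. In every egraph of the resulting trace, the marked reads have their origins as sources. So all paths $\pi_i$ are present, and the cycle persists.
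\end{proof}

\begin{proposition}
For each $m\ge2$ there is a machine $\M$ with $2m$ threads and one variable such that $\M\models_{m-1}\SRA$ and $\M\not\models_m\RA$.
\end{proposition}

\begin{proof}
First, $m$ threads make one write each, $w_1,\dots,w_m$. Then, for each $i$, a further thread reads $w_i$ and then $w_{i+1}$, with indices modulo $m$. In any egraph, the $\pco$ edges lead from the first source of a reading thread to its second source, and \SRA{} holds iff they form no cycle.

With $m$ distinct values, the only egraph has the cycle $w_1\to\dots\to w_m\to w_1$. With fewer values, two writes $w_i,w_j$ have the same value. Give the source $w_j$ to the read with origin $w_i$ that is first in its thread. Give the source $w_i$ to the read with origin $w_j$ that is second in its thread. Then no edge leaves $w_i$, and no edge enters $w_j$. The edges that touch neither write form a proper part of the original cycle, so $\pco$ is acyclic.
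\end{proof}

These two propositions, together with Proposition~\ref{prop:three} and Example~\ref{ex:two}, prove Theorem~\ref{thm:values}.

\subsection{Interpreting the hardness result}

For \RA, our bounds locate the border of decidability up to a constant factor. For machines with $k$ threads, $\Cons{\RA}{d}$ is in PSPACE when $d\ge2k+1$, by Theorem~\ref{thm:values} and \cite{AAAEG}. It is undecidable when $2\le d\le k/c$, for an absolute constant $c$. It follows that one can decide whether a machine fails over some domain, but one cannot compute the size of the smallest such domain.

The undecidability also holds if sources may occur later in the trace, subject only to acyclicity of $\hb$. This is the convention when a run is viewed as a set of per-thread histories \cite{BEGH,CKMP}. The proof of Lemma~\ref{lem:perfect} never uses the position of a source in the trace, and the egraphs built in Lemma~\ref{lem:imperfect} remain valid.

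Finally, \SRA{} behaves here like \RA. For program reachability it behaves like \WRA{} instead, since that problem is decidable under \SRA{} and \WRA{} \cite{LB} and undecidable under \RA{} \cite{KP}.

\section{Conclusion and Future Work}

The decidability of \RA{} and \SRA{} verification for register machines depends on having enough data values, and it is lost over every fixed finite domain with at least two. Verification of \WRA{} is decidable over every domain, and checking it over three values establishes it for all.

Two quantitative questions remain open. Our algorithm for $\Cons{\WRA}{2}$ comes with no complexity bound, and we do not know whether this case is harder than the others. For \SRA{} with unboundedly many variables, the number of values needed lies between $\Omega(k)$ and $O(k^2)$, and we do not know its order of growth.

\end{document}
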